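# A Short Proof of Local Convergence for ECM in High-Dimensional Tensor Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Cai, Zhang and Sun, which states that their HECM algorithm for tensor normal mixtures converges geometrically until it reaches statistical precision. We derive its error bound from three short lemmas, with the same rate, contraction factor and sample size. The proof uses no population $Q$ function and allows penalties that stay constant over the iterations. The original hypotheses need repair, as two counterexamples show. At rank one, the initial value must satisfy a sign condition, which is automatic for well-conditioned precision matrices. At higher rank, Euclidean incoherence is not enough, and we prove a corrected statement.

**Keywords:** expectation conditional maximization; local convergence; separable covariance; tensor clustering.

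## 1 Introduction

Samples of tensors often come from several subpopulations, and one wants both to cluster them and to estimate each subpopulation. Cai, Zhang and Sun (2025), hereafter CZS, model such data by a normal mixture with sparse low-rank means and sparse separable precision matrices. Their high-dimensional expectation conditional maximization (HECM) algorithm updates one block of parameters at a time. Their Theorem 1 bounds the error of its iterates for rank-one means, and their Theorem 2 extends the bound to higher rank.

The proof in CZS is the only one we know of. It follows the population-to-sample method of Balakrishnan et al. (2017) and Yi and Caramanis (2015). Concavity, gradient stability and gradient concentration are established for each kind of block, which takes eight key lemmas and more than a dozen supporting ones.

Our proof starts from the fact that the M-step sees the data only through weighted moments of order at most two. We bound these moments once. One deterministic lemma then handles every penalized update.

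Several ingredients have earlier sources. Comparing the sample EM step with the sample step at the true parameter is the decomposition of Bing et al. (2025) for Gaussian location mixtures. Lyu et al. (2020) observed that a noiseless precision update is exact up to scale. The analogous fact for rank-one means is familiar from tensor power iteration and is also used by CZS. Our Lemma 2 uses the block decomposition in Plan and Vershynin (2013, Lemma 3.1). Our Lemma 3 adapts the convexity argument of Rothman et al. (2008) and Negahban et al. (2012). We prove all the versions that we use.

Neither theorem of CZS is true under exactly its printed hypotheses. At rank one we add a sign condition on the initial value and account for the initial mixing weights. Neither can be left unrestricted, and with these repairs we obtain the full conclusion. At higher rank we change the incoherence condition and require more accurate initial means.

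Sections 2 and 3 recall the model and the algorithm. Section 4 states the results, and Section 5 discusses their scope. The supplement contains the proofs.

## 2 Model and problem

### 2.1 Notation and tensor algebra

We treat $d_1\times\cdots\times d_M$ tensors as vectors in $\mathbb R^d$, where $d=\prod_m d_m$, and put $d_{\max}=\max_m d_m$. For vectors and matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the entrywise $\ell_2$, $\ell_1$ and maximum norms. The spectral norm is $\|\cdot\|_{\rm op}$ and the off-diagonal $\ell_1$ norm is $\|\cdot\|_{1,\rm off}$. Write $\langle x,y\rangle_A=x^\top Ay$ and $\|x\|_A^2=\langle x,x\rangle_A$. We also use
$$
\|x\|_\vee=\sup_{\|v_1\|=\cdots=\|v_M\|=1}\langle x,v_1\otimes\cdots\otimes v_M\rangle,
\qquad
\|v\|_{[q]}=\|v\|+\frac{\|v\|_1}{\sqrt q}.
$$
If $v$ has at most $q$ nonzero entries, then $\|v\|_{[q]}\le2\|v\|$.

### 2.2 Heterogeneous tensor mixture model

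We observe $n$ independent copies of $X\sim\sum_{k=1}^K\pi_k^*f(\cdot\,;\theta_k^*)$. Here $f(\cdot\,;\theta_k)$ is the normal density with mean and precision matrix
$$
u_k=\sum_{r=1}^R\omega_{k,r}\,\beta_{k,r,1}\otimes\cdots\otimes\beta_{k,r,M},
\qquad
\Omega_k=\Omega_{k,1}\otimes\cdots\otimes\Omega_{k,M}.
$$
The full parameter is $\Theta=(\pi_k,\theta_k)_{k\le K}$, and $\Sigma$ denotes the inverse of the corresponding $\Omega$. The true parameter has $\omega^*_{k,r}>0$, $\|\beta^*_{k,r,m}\|=1$, and $\|\Omega^*_{k,m}\|=\sqrt{d_m}$ for $m<M$.

Each $\beta^*_{k,r,m}$ has at most $s_1\le d_{\max}$ nonzero entries. Each $\Omega^*_{k,m}$ has at most $s_2$ nonzero off-diagonal entries. The smallest and largest $\omega^*_{k,r}$ are $\omega_{\min}$ and $\omega_{\max}$. Throughout, $K,R,M$ are fixed and $d$ is large.

## 3 High-dimensional ECM estimation

Split the sample into $T$ batches of size $N=n/T$, and start from a value $\Theta^{(0)}$ independent of them. Each iteration uses a new batch, whose empirical average is $P_N$. It maps the current value $\Theta$ to $\Theta^+$ as follows.

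**E-step.** Form
$$
\tau_k(\Theta)=\frac{\pi_kf(X;\theta_k)}{\sum_l\pi_lf(X;\theta_l)},
\qquad
Q(\Theta')=P_N\sum_k\tau_k(\Theta)\log\{\pi'_kf(X;\theta'_k)\}.
$$

**HCM-step.** For each $k$, perform the updates below, holding all other blocks at their latest values.

1. Set $\pi_k^+=P_N\tau_k(\Theta)$.
2. Take $r=1,\dots,R$ in turn. For $m=1,\dots,M$, maximize $Q-\lambda_0\|\beta_{k,r,m}\|_1$ over $\beta_{k,r,m}$ and rescale the result to norm one. Then maximize $Q$ over $\omega_{k,r}$.
3. For $m=1,\dots,M$, maximize $Q-\lambda_m\|\Omega_{k,m}\|_{1,\rm off}$ over $\Omega_{k,m}\succ0$ and rescale the result to norm $\sqrt{d_m}$. Then multiply $\Omega_{k,M}$ by the scalar that maximizes $Q$.

This is Algorithm 2 of CZS. As in their analysis, the conditional maximizations are exact.

## 4 Theoretical analysis

The distance used by CZS is
$$
\mathrm D(\Theta)=\max_{k,r,m}\left\{\|\beta_{k,r,m}-\beta^*_{k,r,m}\|,\ \frac{|\omega_{k,r}-\omega^*_{k,r}|}{\omega^*_{k,r}},\ \frac{\|\Omega_{k,m}-\Omega^*_{k,m}\|}{\|\Omega^*_{k,m}\|}\right\}.
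$$
Put $\mathrm D_+(\Theta)=\max\{\mathrm D(\Theta),\|\pi-\pi^*\|_\infty\}$.

**Condition 1.** For positive constants $B,\phi_1,\phi_2$, we have $\pi_k^*\ge1/B$, $\|u_k^*\|_\infty\le B$ and $\omega_{\max}\le B\omega_{\min}$. The eigenvalues of every $\Omega^*_{k,m}$ lie in $[\phi_1,\phi_2]$.

Let $\mathcal B$ be the convex set of parameters, not necessarily normalized, with
$$
\mathrm D(\Theta)\le\tfrac12,\qquad
\|\Omega_{k,m}-\Omega^*_{k,m}\|_{\rm op}\le\tfrac12\sigma_{\min}(\Omega^*_{k,m}),\qquad
\pi_k\ge\tfrac1{2B}.
$$

**Condition 2.** (a) $\Theta^{(0)}\in\mathcal B$, and the $\beta^{(0)}_{k,r,m}$ are unit vectors. (b) For a constant $a_0>0$ and all $k$, $r$ and $m\ge2$,
$$
\langle\beta^*_{k,r,m},\beta^{(0)}_{k,r,m}\rangle_{\Omega^{(0)}_{k,m}}\ge a_0 .
$$

Part (b) is absent from CZS, and Proposition 1 shows that it cannot be dropped. It often follows from (a). Indeed, for unit vectors with $\|x-y\|=h\le1/2$ and $A=\Omega^{(0)}_{k,m}$,
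$$
4\langle x,y\rangle_A=\|x+y\|_A^2-\|x-y\|_A^2\ge(2-h^2)\phi_1-h^2\phi_2 .
$$
Thus (b) is automatic if $\phi_2<7\phi_1$, or if $\mathrm D(\Theta^{(0)})^2\le\phi_1/(2\phi_2)$. CZS also leave $\pi^{(0)}$ unrestricted. Some restriction is needed, since $\pi^{(0)}_k=0$ makes $\tau_k$ vanish identically.

Let $J_1,J_2,J_3$ be the gradients of $\log f(X;\theta_k)$ in the $\beta$, $\omega$ and $\Omega$ blocks. Define
$$
g_1(\theta_k)=\|J_1\|+\omega_{\max}\|J_2\|+\sqrt{d_{\max}}\|J_3\|,
\qquad
g_2(\theta_k)=\|J_1\|+\frac{\|J_2\|}{\omega_{\max}}+\frac{\|J_3\|}{d}.
$$

**Condition 3 (Separability).** For $k\ne l$ and all $\Theta,\Theta'\in\mathcal B$ with mixing weights $\pi^*$,
$$
\|g_1(\theta_l)\,g_2(\theta'_k)\,\tau_k(\Theta)\tau_l(\Theta)\|_{L^2}\le\gamma .
$$

This follows from Condition 3 of CZS. They state it on the whole ball $\mathrm D\le1/2$, which can contain singular matrices, but use it only under the spectral restriction in $\mathcal B$.

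**Condition 4.** $N\ge C_0\max\{s_1/\omega_{\min}^2,\ s_2+d_{\max}\}\log d$.

### 4.1 Theory with rank $R=1$

Set
$$
\ell=\sqrt{\frac{T\log d}{n}},\qquad
\kappa=\gamma\max\{d_{\max},\omega_{\min}^{-2}\},\qquad
\mathcal E=\ell\left\{\frac{\sqrt{s_1}}{\omega_{\min}}+\max_m\sqrt{\frac{s_2+d_m}{d_m}}\right\}.
$$
The penalties at iteration $t$ may be any functions of the earlier batches such that
$$
0\le\lambda_0-4c_1\omega_{\max}\ell\le\frac{C_\tau\gamma\,\mathrm D(\Theta^{(t-1)})}{\sqrt{s_1}},
\qquad
0\le\lambda_m-4c_2\frac d{d_m}\ell\le\frac{3C_\tau\gamma d\,\mathrm D(\Theta^{(t-1)})}{2\sqrt{s_2+d_m}}.
\tag{1}
$$

**Theorem 1.** *Let $R=1$. Fix $C_\tau\ge0$ and sufficiently large constants $c_1,c_2$. There are positive constants $C_0,C_1,C_2,C$ with the following property. Suppose Conditions 1–4 and (1) hold, and $\kappa\le C_1$. Then, with probability at least $1-CT(d^{-1}+N^{-1/2})$, all iterates are well defined and*
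$$
\mathrm D_+(\Theta^{(t)})\le\underbrace{\rho^t\,\mathrm D_+(\Theta^{(0)})}_{\text{computational error}}+\underbrace{\frac{C_2}{1-\rho}\,\mathcal E}_{\text{statistical error}}
\qquad(t\le T),
\tag{2}
$$
*where $\rho=C_2\kappa\le1/3$.*

*Comparison with the original statement.* Whenever $\|\pi^{(0)}-\pi^*\|_\infty\le\mathrm D(\Theta^{(0)})$, (2) gives the inequality of CZS with $\mathrm D$ on both sides. The requirement $\kappa\le C_1$ combines their hypothesis $\gamma d_{\max}\le C_1$ with $\gamma\le C_1\omega_{\min}^2$. The latter makes explicit the smallness of $\gamma$ in their Condition 3; see Step 2 in the proof of their Lemma S16. Their contraction factor is also of order $\kappa$.

*Number of iterations.* For $T=O(\log d)$ the probability is $1-o(1)$, because $N\gtrsim d^{1/M}$. Since $\mathcal E\ge n^{-1/2}$, the computational error is at most $\mathcal E$ once $t\ge\log\{n\mathrm D_+(\Theta^{(0)})\}/\log(1/\rho)$.

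*Tuning.* CZS use the upper endpoints in (1), which involve the unknown current error. The lower endpoints do not change with $t$.

### 4.2 Proof outline

Write each posterior weight as $\tau^*+\delta$, where $\tau^*$ is its value at $\Theta^*$. By Bayes' formula, averages weighted by $\tau^*$ concentrate as they would for a single normal population. Lemma 1 shows that $\delta$ is small in $L^2$, and one scalar average then controls every term containing $\delta$.

Without noise, each factor update returns a multiple of the true factor, and normalization removes the multiple. Lemma 3 bounds the effect of noise in the norm $\|\cdot\|_{[q]}$. Lemma 2 is uniform in that same norm, so it applies to factors already updated on the current batch.

### 4.3 Theory with rank $R>1$

Theorem 2 of CZS asserts (2) for $\mathrm D$, with $\rho\le1/2$, when the true factors are nearly orthogonal and the initial error is small. Part (ii) of the next result refutes this.

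**Proposition 1.** *There are models and initial values with $K=2$, $M=3$, $d\to\infty$ and $\pi^{(0)}=\pi^*$ that satisfy Conditions 1, 2(a), 3 and 4, with $\gamma\le e^{-cd}$ and $\mathcal E\to0$, and behave as follows. For any fixed constants in (1), with probability tending to one:*

*(i) With $R=1$, the first updated factor has error $2-o(1)$.*

*(ii) With $R=2$, orthogonal true factors and any prescribed $\mathrm D(\Theta^{(0)})=h\in(0,1/20]$, the first updated factor has error greater than $8h$.*

Both failures occur because the algorithm projects in the inner product defined by the precision matrix. We therefore measure incoherence by
$$
\xi(\Theta)=\max_{k,\,m,\,r\ne r'}|\langle\beta^*_{k,r,m},\beta^*_{k,r',m}\rangle_{\Omega_{k,m}}| .
$$
Let $\mathrm D_u$ be $\mathrm D$ without its precision terms, and put $w=\min\{\omega_{\max},\sqrt{d/d_{\max}}\}$.

**Theorem 2.** *Let $R>1$ and $M\ge3$. There is a constant $C_3>0$ such that Theorem 1 holds with $\rho=1/3$, provided also that*
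$$
\xi(\Theta^*)\le C_3,\qquad \xi(\Theta^{(0)})\le C_3,\qquad \mathrm D_u(\Theta^{(0)})\le C_3\,w/\omega_{\max}.
$$

## 5 Discussion

Condition 3 enters only through Lemma 1, so any $L^2$ bound of that form on the posterior weights can replace it. Like CZS, we rely on sample splitting. We do not treat their separate results on over-specified mixtures and weak signals. We also leave open whether Euclidean incoherence gives a weaker bound at higher rank, with a constant prefactor and a rate closer to one.

# Supplementary Materials

Constants $c,C>0$ may change from line to line. They depend only on $K,R,M,B,\phi_1,\phi_2,a_0$ and $C_\tau$.

## A Technical Lemmas

### A1 Key technical lemmas

**Lemma 1 (Posterior weights).** *Under Conditions 1 and 3, every $\Theta\in\mathcal B$ satisfies*
$$
\|\tau_k(\Theta)-\tau_k(\Theta^*)\|_{L^2}\le C\gamma\,\mathrm D_+(\Theta).
$$

**Lemma 2 (Multilinear concentration).** *Let $m\le M$, $p_1,\dots,p_m\le d^2$ and $q\ge1$, with $\min\{q,\max_jp_j\}\log d\le N$. Let $\zeta(v_1,\dots,v_m)$ be a centered function of $X$ that is multilinear in $v_j\in\mathbb R^{p_j}$. Suppose $\|\zeta\|_{L^p}\le p\prod_j\|v_j\|$ for all $p\ge1$. Then, with probability at least $1-2/d$,*
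$$
|P_N\zeta(v_1,\dots,v_m)|\le C\sqrt q\,\ell\prod_j\|v_j\|_{[q]}\qquad\text{for all }v_1,\dots,v_m .
$$

**Lemma 3 (Penalized update).** *Let $L$ be a smooth convex function on an open convex set of vectors or symmetric matrices. Let $\mathcal P$ be the $\ell_1$ norm of a subset of the entries, and let $\lambda,\mu>0$. Suppose that:*

- *at most $q$ entries are unpenalized or nonzero at a point $v^\circ$;*
- *$|\langle\nabla L(v^\circ),\Delta\rangle|\le\frac12\lambda\sqrt q\,\|\Delta\|_{[q]}$ for all $\Delta$;*
- *the closed ball of radius $6\lambda\sqrt q/\mu$ about $v^\circ$ lies in the domain, and $\nabla^2L\succeq\mu I$ on it.*

*Then $L+\lambda\mathcal P$ has a unique minimizer $\hat v$, and $\|\hat v-v^\circ\|_{[q]}\le30\lambda\sqrt q/\mu$. If this bound is at most $\|v^\circ\|/2$, then*
$$
\left\|\frac{\hat v}{\|\hat v\|}-\frac{v^\circ}{\|v^\circ\|}\right\|_{[q]}\le\frac{6\|\hat v-v^\circ\|_{[q]}}{\|v^\circ\|}.
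$$

### A2 Supporting facts

We use four standard facts.

**(F1)** If $\zeta$ is centered and $\|\zeta\|_{L^p}\le p$ for all $p\ge1$, then $|P_N\zeta|\le C(\sqrt{x/N}+x/N)$ with probability at least $1-2e^{-x}$ (Bernstein's inequality; Vershynin, 2018, Corollary 2.8.3).

**(F2)** A linear form, or a centered quadratic form, $h$ in a centered normal vector satisfies $\|h\|_{L^p}\le p\|h\|_{L^2}$ for $p\ge1$ (Janson, 1997, Theorem 5.10).

**(F3)** The unit sphere of $\mathbb R^p$ has a $1/(2M)$-net of size at most $(1+4M)^p$ (Vershynin, 2018, Corollary 4.2.13). Changing one argument at a time shows that the norm of a multilinear form in at most $M$ arguments is at most twice its largest absolute value on such nets.

**(F4)** If $\zeta$ is centered, then $\mathbb E|P_N\zeta|^{3/2}\le2N^{-1/2}\,\mathbb E|\zeta|^{3/2}$ (von Bahr and Esseen, 1965, Theorem 2).

## B Proof of Main Results

### B1 Proof of Theorem 1

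We may assume $a_0\le\phi_1/2$. Condition on the earlier batches, suppose the current $\Theta$ satisfies Condition 2, and put $D=\mathrm D_+(\Theta)\le1$. Fix a cluster and drop the indices $k$ and $r$.

Take $C_1=\varepsilon$ and $C_0=\varepsilon^{-2}$, where the small constant $\varepsilon$ is chosen after $c_1,c_2$. Constants written $C'$ may depend on $c_1,c_2$ but not on $\varepsilon$. Define the target errors
$$
r_0=\sqrt{s_1}\,\ell+\kappa wD,\qquad
r_m=\sqrt{s_2+d_m}\,\ell+\kappa D+\sqrt{d_m/d}\;r_0\quad(1\le m\le M),
$$
where $w=\min\{\omega_{\max},\sqrt{d/d_{\max}}\}$. Condition 4 and termwise comparison give
$$
r_0\le3\varepsilon w,\qquad r_m\le5\varepsilon,\qquad \sqrt{d_m/d}\;r_j\le r_m\quad(0\le j\le M).
\tag{3}
$$

Condition 1 gives $\omega_{\max}\le C\sqrt d$. Also, $\gamma/\kappa$ is at most $1/d_{\max}$, at most $\omega_{\max}^2$, and hence at most $\omega_{\max}/\sqrt{d_{\max}}$. Therefore
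$$
\gamma\left(\omega_{\max}+\sqrt{d_{\max}}+\omega_{\max}^{-1}\right)\le C\kappa w .
\tag{4}
$$
Define sparsity levels by $\lambda_0\sqrt{q_0}=4c_1\omega_{\max}r_0$ and $\lambda_m\sqrt{q_m}=4c_2(d/d_m)r_m$. For large $c_1,c_2$, (1) and (4) give
$$
q_0\ge s_1,\qquad q_m\ge s_2+d_m,\qquad \sqrt{q_j}\,\ell\le r_j\quad(0\le j\le M).
\tag{5}
$$

**Step 1: the weighted moments.** Write $\tau=\tau(\Theta)$ and $Y=X-u^*$, and set
$$
G=\frac{P_N(\tau Y)}{\pi^+},\qquad H=\frac{P_N\{\tau(YY^\top-\Sigma^*)\}}{\pi^+}.
$$
We claim that, with probability at least $1-C(d^{-1}+N^{-1/2})$,
$$
|\pi^+-\pi^*|+\|G\|/\sqrt d\le C(\ell+\gamma D),
\tag{6}
$$
$$
|\langle G,\ v_1\otimes\cdots\otimes v_m\otimes\beta_{m+1}\otimes\cdots\otimes\beta_M\rangle_\Omega|\le Cr_0\prod_{j\le m}\|v_j\|_{[q_0]},
\tag{7}
$$
$$
\frac{d_m}d\,|\langle H,\ A_1\otimes\cdots\otimes A_m\otimes\Omega_{m+1}\otimes\cdots\otimes\Omega_M\rangle|\le Cr_m\|A_m\|_{[q_m]}.
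\tag{8}
$$
These hold for all $m$, all vectors $v_j$, and all matrices $A_1,\dots,A_m$ with $\|A_j-\Omega_j^*\|_{[q_j]}\le1$ for $j<m$. That restriction implies $\|A_j\|_{\rm op}\le C$ and $\|A_j\|_{[q_j]}\le3\sqrt{d_j}$ for $j<m$.

The bound on $\pi^+$ will give $\pi^+\ge1/(2B)$, so it suffices to bound the numerators of $G$ and $H$. Split $\tau=\tau^*+\delta$, where $\tau^*=\tau(\Theta^*)$.

*Terms with $\tau^*$.* Let $Z\sim\mathcal N(0,\Sigma^*)$. Bayes' formula and $0\le\tau^*\le1$ give
$$
\mathbb E\,\tau^*h(Y)=\pi^*\,\mathbb E\,h(Z),\qquad \mathbb E|\tau^*h(Y)|^p\le\mathbb E|h(Z)|^p .
$$
Take $h(y)=\langle y,v\rangle$ or $h(y)=\langle yy^\top-\Sigma^*,A\rangle$. By (F2), $\tau^*h(Y)$ is centered with $L^p$ norm at most $Cp\|v\|$ or $Cp\|A\|$, respectively.

Now (F1) and a union bound control $P_N\tau^*-\pi^*$ and all $d$ coordinates of $P_N(\tau^*Y)$ by $C\ell$, as (6) requires. The old factors are fixed under our conditioning. So Lemma 2 with $q=q_0$ and $p_j=d_j$, followed by (5), gives the bound in (7).

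For (8), use Lemma 2 with $q=\max_{j\ge1}q_j\le\ell^{-2}$. Each mode $j\ne m$ contributes a factor $C\sqrt{d_j}$. The resulting bound is $C\sqrt{d_m/d}\,(\max_{j\ge1}r_j)\|A_m\|_{[q_m]}$, which suffices by (3).

*Terms with $\delta$.* Put
$$
F=1+\frac{\|Y\|_\vee}{\omega_{\max}+\sqrt{d_{\max}}}+\frac{\|Y\|^2}d .
$$
Given its cluster label, $Y$ is normal with covariance at most $CI$ and mean of norm at most $C\omega_{\max}\le C\sqrt d$. By (F3), the $\vee$-norm of its centered part is at most twice the largest absolute value of $e^{Cd_{\max}}$ centered normal variables of bounded variance. Hence $\|F\|_{L^6}\le C$.

Lemma 1 and Hölder's inequality give $\|\delta F\|_{L^{3/2}}\le C\gamma D$. By (F4) and Markov's inequality,
$$
P_N(|\delta|F)\le C\gamma D
$$
with probability at least $1-CN^{-1/2}$. The contributions of $\delta$ to (6), (7) and (8) are then at most
$$
C\gamma D,\qquad C\gamma D(\omega_{\max}+\sqrt{d_{\max}})\prod_{j\le m}\|v_j\|,\qquad C\gamma Dd_m\|A_m\| .
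$$
The last uses $|\langle YY^\top-\Sigma^*,A\rangle|\le CdF\|A\|_{\rm op}$. By (4) and $\gamma d_m\le\kappa$, the claim follows.

The rest of the iteration is deterministic. For a candidate $(u',\Omega')$ with $e=u'-u^*$, this cluster's term in $-Q/\pi^+$ equals, up to an additive constant,
$$
\tfrac12\langle\Omega',\ \Sigma^*+H+ee^\top-Ge^\top-eG^\top\rangle-\tfrac12\log\det\Omega' .
\tag{9}
$$

**Step 2: the mean.** We prove by induction on $m$ that
$$
\|\beta_m^+-\beta_m^*\|_{[q_0]}\le C'r_0/\omega_{\max}\le C'\varepsilon .
\tag{10}
$$
Let $\bar\beta_j=\beta_j^+$ for $j<m$ and $\bar\beta_j=\beta_j$ for $j>m$. Let $b(v)$ be their tensor product with $v$ in position $m$. By (9), the update minimizes
$$
L(v)+\frac{\lambda_0}{\pi^+}\|v\|_1,\qquad L(v)=\tfrac12\|u^*+G-\omega b(v)\|_\Omega^2 .
$$
Here $\nabla^2L\succeq c\,\omega_{\max}^2I$. If $G$ were zero, $L$ would be minimized at
$$
v^\circ=a\beta_m^*,\qquad a=\frac{\omega^*}{\omega}\prod_{j\ne m}\frac{\langle\beta_j^*,\bar\beta_j\rangle_{\Omega_j}}{\|\bar\beta_j\|_{\Omega_j}^2}.
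\tag{11}
$$
The numerators in the product are at least $a_0$ for $j>m$, and at least $\phi_1/4$ for $j<m$ by (10). Thus $a\ge c$.

Since $\|\bar\beta_j\|_{[q_0]}\le3$ for $j<m$, (7) gives
$$
|\langle\nabla L(v^\circ),\Delta\rangle|=\omega|\langle G,b(\Delta)\rangle_\Omega|\le C\omega_{\max}r_0\|\Delta\|_{[q_0]} .
$$
For large $c_1$, Lemma 3 applies with $q=q_0$ and yields (10).

With $b=\bigotimes_j\beta_j^+$, the weight update satisfies
$$
\omega^+-\omega^*=\frac{\langle u^*-\omega^*b+G,\ b\rangle_\Omega}{\|b\|_\Omega^2}.
$$
By (7) and (10),
$$
|\omega^+-\omega^*|+\|u^+-u^*\|\le C'r_0 .
\tag{12}
$$

**Step 3: the precision matrices.** Suppose inductively that $\|\Omega_j^+-\Omega_j^*\|_{[q_j]}\le C'r_j$ for $j<m$. Let $\bar\Omega_j=\Omega_j^+$ for $j<m$ and $\bar\Omega_j=\Omega_j$ for $j>m$. Let $W(A)$ be their Kronecker product with $A$ in position $m$. By (9), the unnormalized update $\tilde\Omega_m$ minimizes
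$$
L(A)+\frac{2d_m\lambda_m}{d\pi^+}\|A\|_{1,\rm off},\qquad L(A)=\langle S,A\rangle-\log\det A,
$$
where, with $e=u^+-u^*$,
$$
\langle S,A\rangle=\frac{d_m}d\langle\Sigma^*+H+ee^\top-Ge^\top-eG^\top,\ W(A)\rangle .
$$

The term $\Sigma^*$ contributes exactly $\alpha\langle\Sigma_m^*,A\rangle$, where
$$
\alpha=\prod_{j\ne m}\frac{\langle\Sigma_j^*,\bar\Omega_j\rangle}{d_j}\in[2^{-M},2^M].
$$
The term $H$ is bounded by (8). By (3), (6) and (12), we have $\sqrt{d_m/d}\,(\|e\|+\|G\|)\le C'r_m$. So the other three terms contribute at most $C'r_m^2\|A\|\le r_m\|A\|$. Altogether,
$$
|\langle S-\alpha\Sigma_m^*,A\rangle|\le Cr_m\|A\|_{[q_m]} .
\tag{13}
$$

Now $S-\alpha\Sigma_m^*$ is the gradient of $L$ at $v^\circ=\Omega_m^*/\alpha$. The Hessian $A^{-1}\otimes A^{-1}$ is at least $cI$ on a ball of constant radius about that point. For large $c_2$, Lemma 3 gives
$$
\|\alpha\tilde\Omega_m-\Omega_m^*\|_{[q_m]}\le C'r_m .
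$$
For $m<M$, its last assertion gives $\|\Omega_m^+-\Omega_m^*\|_{[q_m]}\le C'r_m$, which continues the induction.

For $m=M$, put $A=\alpha\tilde\Omega_M$ and $\bar r=\max_{j\ge1}r_j/\sqrt{d_j}$. The final scaling produces $\Omega_M^+=d_MA/\langle S,A\rangle$. By Cauchy–Schwarz, $\langle\Sigma_M^*,A\rangle/d_M$ and each factor of $\alpha$ lie within $C'\bar r$ of one. By (13), so does $\langle S,A\rangle/d_M$. Hence, for every $m\le M$,
$$
\|\Omega_m^+-\Omega_m^*\|\le C'\sqrt{d_m}\,\bar r,\qquad \|\Omega_m^+-\Omega_m^*\|_{\rm op}\le C'\varepsilon .
\tag{14}
$$

**Step 4: iteration.** Combining (6), (10), (12) and (14) over the $K$ clusters gives
$$
\mathrm D_+(\Theta^+)\le C'(\mathcal E+\kappa D+r_0/\omega_{\max})\le C_2(\mathcal E+\kappa D).
\tag{15}
$$
This error and the spectral errors in (14) are at most $C'\varepsilon$. Therefore $\Theta^+\in\mathcal B$ and $\langle\beta_m^*,\beta_m^+\rangle_{\Omega_m^+}\ge\phi_1-C'\varepsilon\ge a_0$. So $\Theta^+$ again satisfies Condition 2. Iterating (15), with a union bound over the $T$ batches, proves (2). ∎

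### B2 Proof of Theorem 2

Take $C_3=\varepsilon^{2/3}/2$. The bound $\omega_{\max}\le C\sqrt d$ remains valid, because
$$
Cd\ge\|u_k^*\|^2_{\Omega_k^*}\ge\phi_1^M\omega_{\min}^2-R^2\omega_{\max}^2C_3^M\ge c\,\omega_{\max}^2 .
$$
Add $\xi(\Theta)\le\varepsilon^{2/3}$ and $\mathrm D_u(\Theta)\le\varepsilon^{2/3}w/\omega_{\max}$ to the induction hypothesis. Add $\varepsilon^{1/3}\omega_{\max}\mathrm D_u(\Theta)$ to $r_0$. Then (3)–(8) hold as before, with (7) applied to each component.

When component $r$ is updated, Step 2 has $G+z$ in place of $G$. Here $z$ is the sum, over the other components, of the true value minus the latest value. By induction along the sweep, every latest mean parameter has relative error at most $\bar D=\mathrm D_u(\Theta)+C'r_0/\omega_{\max}$. This satisfies $\bar D\le C'\varepsilon^{2/3}$ and $\omega_{\max}\bar D\le C'\varepsilon^{-1/3}r_0$.

Telescope each summand of $z$ into $M+1$ rank-one tensors, each containing one parameter error. Since $M\ge3$, each has a mode $j\ne m$ that does not carry this error. In the inner product with $b(v)$, that mode contributes a factor of size at most $\xi(\Theta)+C\bar D$. Thus
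$$
|\langle z,b(v)\rangle_\Omega|\le C\omega_{\max}\bar D\{\xi(\Theta)+\bar D\}\|v\|\le C'\varepsilon^{1/3}r_0\|v\|\le r_0\|v\| .
$$
Step 2 uses $G$ only through such inner products, so (10) and (12) hold for every component. Step 3 is unchanged.

The first inequality in (15) now gives $\mathrm D_+(\Theta^+)\le C'\mathcal E+C'\varepsilon^{1/3}D\le C'\mathcal E+D/3$. Finally, $\xi(\Theta^+)\le C_3+C'\varepsilon$ and $\mathrm D_u(\Theta^+)\le C'\varepsilon w/\omega_{\max}$, which closes the induction. ∎

### B3 Proof of Proposition 1

Let $d_1=d_2=d_3=p$ be even, and put
$$
\Gamma=\sqrt{2/119}\;I_{p/2}\otimes\begin{pmatrix}1&-3\\-3&10\end{pmatrix},\qquad\text{so that }\|\Gamma\|=\sqrt p .
$$
Take every $\Omega^*_{k,m}=\Gamma$, except that $\Omega^*_{2,3}=\Lambda\Gamma$ for a large constant $\Lambda$. Give both clusters weight $1/2$ and mean $\sum_{r\le R}\mathbf e_r^{\otimes3}$, where the $\mathbf e_r$ are coordinate vectors. Take $N=d^2$. Then Conditions 1 and 4 hold, and $\mathcal E\to0$.

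To verify Condition 3, note that the means are bounded in norm on $\mathcal B$, and that
$$
2\log\frac{f(X;\theta_2)}{f(X;\theta_1)}=d\log\Lambda+O(d)+\|X-u_1\|_{\Omega_1}^2-\|X-u_2\|_{\Omega_2}^2 .
$$
Outside an event of probability $e^{-cd}$, both $\|X-u_k\|^2$ are of order $d$ if $X$ comes from cluster 1, and of order $d/\Lambda$ otherwise. The display is at most $d(\log\Lambda+C-c\Lambda)$ in the first case and at least $d(\log\Lambda-C)$ in the second, with $c,C$ independent of $\Lambda$. For large $\Lambda$ this gives $\tau_1\tau_2\le e^{-d}$. Since $g_1g_2\le d^C(1+\|X\|)^4$, Condition 3 holds with $\gamma=e^{-cd}$ for some $c>0$.

The proof of (6) used neither Condition 2(b) nor the penalties, so $\|G\|\to0$ in probability. Also $\lambda_0\sqrt p\to0$. By strong convexity, the first update is within $o(1)$ of its value at $G=0$ and $\lambda_0=0$.

For (i), start at $\Theta^*$ except that $\beta^{(0)}_{1,1,2}=(12\mathbf e_1+5\mathbf e_2)/13$. Then $\mathrm D(\Theta^{(0)})=\sqrt{2/13}<1/2$. Since $12-3\cdot5<0$, the number $a$ in (11) is a negative constant. The first updated factor therefore tends to $-\mathbf e_1$.

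Identifying factors up to sign would not remove the problem. The start $(3\mathbf e_1+\mathbf e_2)/\sqrt{10}$ gives $a=0$. For large $c_1$, (7) then shows that the penalized update is zero, which cannot be normalized.

For (ii), start at $\Theta^*$ except that $\omega^{(0)}_{1,2}=1+h$. The limiting first update minimizes
$$
\|\mathbf e_1^{\otimes3}-h\mathbf e_2^{\otimes3}-v\otimes\mathbf e_1\otimes\mathbf e_1\|_{\Gamma^{\otimes3}} .
$$
The minimizer is $v=\mathbf e_1-9h\mathbf e_2$. After normalization its error is at least $9h/\sqrt{1+81h^2}>8h$.

Deleting the second cluster gives the same conclusions with $K=1$, where separability imposes no requirement. ∎

## C Proof of Key Technical Lemmas

### C1 Proof of Lemma 1

Obtain $\theta_k'$ from $\theta_k^*$ by multiplying $\omega^*_{k,1}$ by $3/2$. This changes $\partial\log f/\partial\omega_{k,1}$ by at least $\phi_1^M\omega_{\min}/2$, whatever $X$ is. Hence $g_2(\theta_k^*)+g_2(\theta_k')\ge c$, and two applications of Condition 3 give
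$$
\|g_1(\theta_l)\,\tau_k(\Theta)\tau_l(\Theta)\|_{L^2}\le C\gamma\qquad(k\ne l).
\tag{16}
$$
Moving $\pi$ within $\mathcal B$ changes each $\tau_k$ by a bounded factor, so (16) holds throughout $\mathcal B$.

At $\Theta^*$ we can also remove $g_1$. For $h\in\{0,1/d\}$, obtain $\Theta^h\in\mathcal B$ from $\Theta^*$ by multiplying $\Omega^*_{l,M}$ by $1+h$. Put $V=\|X-u_l^*\|^2_{\Omega_l^*}$. Differentiating $\log f$ along the scale of $\Omega_{l,M}$ gives
$$
|d-(1+h)V|\le Cg_1(\theta_l^h).
$$
If $|d-V|\ge1/4$, then $g_1(\theta_l^0)\ge c$. Otherwise $|d-(1+1/d)V|\ge1/2$, so $g_1(\theta_l^{1/d})\ge c$. In this second case the two log densities differ by $|\frac d2\log(1+1/d)-V/(2d)|\le1$. In both cases,
$$
\tau_k(\Theta^*)\tau_l(\Theta^*)\le C\sum_hg_1(\theta_l^h)\,\tau_k(\Theta^h)\tau_l(\Theta^h).
$$
So (16) yields
$$
\|\tau_k(\Theta^*)\tau_l(\Theta^*)\|_{L^2}\le C\gamma .
\tag{17}
$$

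Now move from $\Theta^*$ to $\Theta$ along two segments, changing first $\pi$ and then the $\theta_l$. With $\psi_l=\log\{\pi_lf(X;\theta_l)\}$, the derivative along either segment is
$$
\dot\tau_k=\sum_{l\ne k}\tau_k\tau_l(\dot\psi_k-\dot\psi_l).
$$
On the first segment $|\dot\psi_l|\le C\mathrm D_+(\Theta)$, and (17) applies up to a bounded factor. On the second $|\dot\psi_l|\le C\mathrm D(\Theta)g_1(\theta_l)$, with $g_1$ evaluated along the segment, and (16) applies. Integrating with Minkowski's inequality completes the proof. ∎

### C2 Proof of Lemma 2

Sort the entries of $v$ by magnitude and cut them into blocks $v^1,v^2,\dots$ of size $\lceil q\rceil$. Then $\|v^{i+1}\|\le\|v^i\|_1/\sqrt q$, so $\sum_i\|v^i\|\le\|v\|_{[q]}$. By multilinearity, it suffices to treat unit vectors with at most $\lceil q\rceil$ nonzero entries.

Put $q'=\min\{q,\max_jp_j\}$. Applying (F3) to every choice of supports reduces the supremum, up to a factor of two, to at most $\exp(Cq'\log d)$ tuples. Apply (F1) with $x=(C+1)q'\log d$ and take a union bound. Since $q'\log d\le N$, the deviation is at most $C\sqrt q\,\ell$. ∎

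### C3 Proof of Lemma 3

Let $I$ be the set of entries that are unpenalized or nonzero at $v^\circ$. Then
$$
\mathcal P(v^\circ+\Delta)-\mathcal P(v^\circ)\ge\|\Delta_{I^c}\|_1-\|\Delta_I\|_1\ge\|\Delta\|_1-2\sqrt q\,\|\Delta\| .
$$
On the given ball, the objective at $v^\circ+\Delta$ therefore exceeds its value at $v^\circ$ by at least
$$
\frac\mu2\|\Delta\|^2+\frac\lambda2\|\Delta\|_1-\frac52\lambda\sqrt q\,\|\Delta\| .
$$
This is positive on the boundary. By convexity the global minimum is attained inside the ball, and by strict convexity there it is attained only once.

At the minimizer the display is nonpositive. Hence $\|\Delta\|\le5\lambda\sqrt q/\mu$ and $\|\Delta\|_1\le5\sqrt q\,\|\Delta\|$, which proves the first bound.

For the second, put $x=v^\circ/\|v^\circ\|$, so that $\|x\|_{[q]}\le2$. Then
$$
\frac{\hat v}{\|\hat v\|}-x=\frac{\Delta+(\|v^\circ\|-\|\hat v\|)x}{\|\hat v\|}.
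$$
The numerator has $[q]$-norm at most $3\|\Delta\|_{[q]}$, and the denominator is at least $\|v^\circ\|/2$. ∎
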